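# How Much Robustness Is Lost by Training on Generated Data? A Sharp Bound for Cross-Entropy and Convex Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing et al. (2022) split the excess risk of adversarial training on generated, pseudolabeled data into a label cost and a generator cost. Their theorem is asymptotic and concerns linear models. We give a non-asymptotic bound for the cross-entropy loss that holds for every data distribution and every attack. Suppose the adversarial risk under the generated distribution is minimized over a convex class of predictors. Then the excess adversarial risk on real data is at most the *clean* excess risk of the pseudolabeler plus the Kullback–Leibler (KL) divergence of the generator. Both constants are optimal, and the generator may be trained from the labeled sample. A version with larger constants covers inexact training with bounded loss.

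For two labels and unrestricted predictors, we prove three further results. With an ideal generator, adversarial training strictly reduces the cost of label errors, unless it leaves the labeler unchanged wherever the labeler is wrong. Among strictly proper losses with a continuous positive weight, only multiples of cross-entropy never amplify these errors. Finally, the excess robust classification error, averaged over decision thresholds, is linear in the divergence, with no margin condition. This last statement fails for three labels.

## 1 Introduction

Many of the most robust classifiers are trained in two stages. One first fits a clean classifier and obtains new inputs, either from an unlabeled pool (Carmon et al., 2019) or from a generative model (Gowal et al., 2021). The clean classifier then labels these inputs, and adversarial training is run on the result.

Xing et al. (2022) explain the success of this procedure in linear and logistic regression. They expand its excess risk into a label cost, a generator cost and a cross term. The coefficients involve Hessians of the adversarial risk, so they must be worked out for each model and each attack. The generator must also be independent of the labeled data, apart from a Gaussian example. We study their two questions without a linear model.

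*Q1: A pseudolabeler is trained without regard to the attack. How much can its errors cost in adversarial training, compared with clean training?*

*Q2: Which measure of generator quality controls the loss of robustness, including when the generator is trained from the labeled sample?*

Let $P$ be the law of a real example and $Q$ the law of a generated, pseudolabeled example. Let $L$ be the clean excess cross-entropy of the labeler. Let $G$ be the KL divergence between the real and the generated input distributions.

**Contributions** First, for cross-entropy training on $Q$ over any convex class,

$$\text{excess adversarial risk under }P\ \le\ L+G .$$

There is no cross term and no remainder. The bound does not depend on the attack, the dimension or the size of the class, and it can hold with equality. The inequality follows from a classical argument in portfolio theory, once adversarial training is put in the right form. It also extends to approximate minimizers with bounded loss (Theorem 1).

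Second, we answer Q1 for two labels, unrestricted predictors and an ideal generator. Clean training inherits exactly the error $L$. Adversarial training inherits at most $L$ minus an explicit term, which measures the label error at points where the attack moves the prediction (Theorem 2). The choice of loss is essential. Every other proper loss in a standard family amplifies label errors in some problem, and the square loss can amplify them without bound (Theorem 3).

Third, we answer Q2 in the worst case. For some attacks, robust learning is exactly as hard as learning a generator in KL divergence (Proposition 1). Conversely, every KL guarantee for a generator is a robustness guarantee for all attacks at once (Corollary 1).

Finally, for two labels and unrestricted predictors, the same bound holds for the robust classification error averaged over thresholds (Theorem 4). For classes that are mixtures of $k$ well-conditioned Gaussians in $\mathbb R^d$ with bounded means, self-generated data then give the rate $\widetilde O(kd^2/n)$ under every attack. A total variation argument gives only the square root of this rate.

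## 2 Adversarial Training

Inputs lie in a measurable space $\mathcal X$, and labels lie in a finite set. An *attack* assigns to each input a set $U(x)\ni x$, such as an $\mathcal L_p$ ball of radius $\epsilon$. Clean training is the case $U(x)=\{x\}$.

A *predictor* $f$ is a measurable map from inputs to probability vectors $f(\cdot\mid x)$. Its robust confidence and its adversarial cross-entropy risk are

$$a_f(x,y)=\inf_{x'\in U(x)}f(y\mid x'),\qquad R_P(f)=\mathbb E_P[-\log a_f(X,Y)].$$

We assume that these infima are measurable after completion. This holds for countable $\mathcal X$ and for norm balls in $\mathbb R^d$. For a class $\mathcal F$ containing a predictor of finite risk, the excess adversarial risk is

$$\mathcal E_P(f)=R_P(f)-\inf_{g\in\mathcal F}R_P(g).$$

Write $P=\mathcal P_0\otimes\eta$, where $\mathcal P_0$ is the law of $X$ and $\eta$ is the conditional law of $Y$. Likewise write $Q=\mathcal P_a\otimes\widehat\eta$, where $\mathcal P_a$ is the generator and $\widehat\eta$ is the labeler. As in Xing et al. (2022), pseudolabels are sampled from $\widehat\eta$, and the generator is called *ideal* if $\mathcal P_a=\mathcal P_0$. The chain rule gives

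$$D:=\mathrm{KL}(P\|Q)=\underbrace{\mathbb E_{\mathcal P_0}\mathrm{KL}\big(\eta(\cdot\mid X)\,\|\,\widehat\eta(\cdot\mid X)\big)}_{L}+\underbrace{\mathrm{KL}(\mathcal P_0\|\mathcal P_a)}_{G}.$$

The term $L$ is the clean cross-entropy of $\widehat\eta$ minus that of the Bayes predictor.

We write $\widehat f$ for any minimizer of $R_Q$ over $\mathcal F$ with $R_Q(\widehat f)<\infty$. It represents training on unlimited generated data. Statements about $\widehat f$ assume that it exists.

For two labels, we identify $f,\eta,\widehat\eta$ with the probabilities they give to label 1, and put

$$u_f(x)=\inf_{U(x)}f,\qquad v_f(x)=\sup_{U(x)}f .$$

Then $a_f(x,1)=u_f(x)$ and $a_f(x,0)=1-v_f(x)$. We write $\widehat u,\widehat v$ for $u_{\widehat f},v_{\widehat f}$.

## 3 Related Literature

The closest work is Xing et al. (2022). Sehwag et al. (2022) bound the transfer of average robustness from a proxy distribution by a conditional Wasserstein distance. Kua and Song (2026) study generative augmentation with a penalty linear in total variation. These bounds are of first order in the distance between the distributions, whereas KL divergence is of second order.

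Bubeck et al. (2019) show that a small generative family suffices for robust learning with polynomially many samples. Dan et al. (2020) obtain a fast rate for two Gaussian classes. Other guarantees use combinatorial dimensions (Attias et al., 2022; Hanneke and Shaeiri, 2026), or smoothness and margin conditions (Zhang et al., 2026).

Several of our tools are classical.

- The proof of Theorem 1(a) is the argument by which Barron and Cover (1988) bound the loss of a portfolio optimized for the wrong distribution. See also Csiszár et al. (1990). Bhagoji et al. (2021) express the optimal adversarial cross-entropy as a convex program on a conflict graph.
- Theorem 1(b) uses the link between central and Bernstein conditions (van Erven et al., 2015).
- Corollary 1 uses progressive mixtures (Yang and Barron, 1999).
- The threshold representation of proper losses is due to Schervish (1989). Frank and Niles-Weed (2024) develop the structure of optimal predictors for adversarial surrogate losses.

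To our knowledge, the strict reduction of the label cost, the characterization of cross-entropy, and the resulting fast transfer of robust classification error are new.

## 4 Main Result

All proofs are in Section 5.

### 4.1 General Risk Bound

We use two conditions on the class of predictors.

**A1.** *The class $\mathcal F$ is convex: it is closed under weighted averaging of predicted probabilities.*

**A2.** *There are two labels. If $f,g\in\mathcal F$ and $\Phi:[0,1]^2\to[0,1]$ is continuous and nondecreasing in each argument, then $\Phi(f,g)\in\mathcal F$.*

Condition A1 holds for the ensembles built from any family of networks. Condition A2 implies A1. It holds for the class of all predictors and for the class of all continuous predictors.

**Theorem 1.** *Assume A1. The following hold for every attack and all $P,Q$.*

*(a) Every minimizer $\widehat f$ satisfies*

$$\mathcal E_P(\widehat f)\le L+G. \tag{1}$$

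*(b) Every $\widetilde f\in\mathcal F$ whose adversarial loss $-\log a_{\widetilde f}$ is at most $B$ satisfies*

$$\mathcal E_P(\widetilde f)\le 2\,\mathcal E_Q(\widetilde f)+(B+3)(L+G). \tag{2}$$

*Part (b) does not require a minimizer to exist.*

Both statements are deterministic. The labeler and the generator may therefore depend on the labeled sample in any way.

**Label cost.** With an ideal generator, (1) converts any guarantee on clean excess cross-entropy into the same guarantee on excess adversarial cross-entropy. The labeler need not be robust.

**Generator cost.** The term $G$ is the excess negative log-likelihood of the generator, which is the population objective of maximum likelihood training.

**Inexact training.** Take $\mathcal F$ to be all predictors. Then (2) applies to any network with bounded logits, however it was trained. A finite generated sample, the weight given to real data, approximation error and optimization error all enter through $\mathcal E_Q(\widetilde f)$.

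**Remark 1.** Convexity cannot be dropped from (1). Take two inputs, both labeled 1, and no attack. Let $\mathcal F$ consist of the predictors $(2/3,1/3)$ and $(1/3,2/3)$. Give the inputs masses $(1\pm\tau)/2$ under $P$ and the opposite masses under $Q$. The excess risk is $\tau\log2$, while $D\sim2\tau^2$ as $\tau\to0$.

### 4.2 Label Cost in Clean and Adversarial Training

Suppose the generator is ideal and $\eta,\widehat\eta\in\mathcal F$. Without an attack, training returns $\widehat f=\widehat\eta$, so the excess risk equals $L$. The next theorem shows how an attack changes this.

**Theorem 2.** *Assume A2, an ideal generator and $L<\infty$. For every attack, the following hold.*

*(a) With the expectation taken over $X\sim\mathcal P_0$,*

$$\mathcal E_P(\widehat f)\le L-\frac34\Big(\mathbb E\big[\,|\eta-\widehat\eta|\,(\widehat v-\widehat u)\big]\Big)^2. \tag{3}$$

*(b) If $\mathcal E_P(\widehat f)=L$, then for $\mathcal P_0$-almost every $x$ with $\widehat\eta(x)\ne\eta(x)$, the predictor $\widehat f$ equals the constant $\widehat\eta(x)$ on all of $U(x)$.*

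The difference $\widehat v-\widehat u$ is the range over which the attack can move the trained prediction. If $\widehat f$ is affine on a norm ball of radius $\epsilon$, this range is $2\epsilon\|\nabla\widehat f\|_*$, where $\|\cdot\|_*$ is the dual norm.

The mechanism is as follows. A label error at $x$ moves mass between the two labels. The loss for label 1 depends on the lowest prediction in $U(x)$, while the loss for label 0 depends on the highest. Thus every error links a lower prediction level to a higher one. To pass on the full error $L$, these links would have to balance at every level. Links that all point upward can balance only if the two levels coincide.

**The role of the loss.** One might expect (1) to hold for other proper losses, with $L$ replaced by the clean excess risk of that loss. To test this, let $w:(0,1)\to(0,\infty)$ be continuous with $\int_0^1c(1-c)w(c)\,dc<\infty$. Define

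$$\ell_w(z,1)=\int_z^1(1-c)w(c)\,dc,\qquad \ell_w(z,0)=\int_0^z c\,w(c)\,dc,$$

and put $\kappa(c)=c(1-c)w(c)$. Cross-entropy has $\kappa\equiv1$, and the square loss has $w\equiv2$. The clean excess risk of the labeler is

$$L_w=\mathbb E\,B_w(\eta,\widehat\eta),\qquad B_w(s,z)=\int_s^z(c-s)w(c)\,dc .$$

Train and evaluate with the adversarial version of $\ell_w$, over all predictors and with an ideal generator. Let $\mathrm{Amp}(w)$ be the supremum of the excess adversarial risk divided by $L_w$. The supremum is over finitely supported $P$ on $\mathbb R\times\{0,1\}$, labelers with $0<L_w<\infty$, and minimizers. The attack is fixed as $U(x)=[x-\frac12,x+\frac12]$.

**Theorem 3.** *For every such $w$,*

$$\sup_{c,s\in(0,1)}\frac{\kappa(c)}{\kappa(s)}\Big(\sqrt{cs}+\sqrt{(1-c)(1-s)}\Big)^2\ \le\ \mathrm{Amp}(w)\ \le\ \frac{\sup\kappa}{\inf\kappa}. \tag{4}$$

*Consequently, $\mathrm{Amp}(w)\le1$ if and only if $\ell_w$ is a multiple of cross-entropy. Also, $\mathrm{Amp}(w)<\infty$ if and only if $\kappa$ is bounded away from zero and infinity. In particular, $\mathrm{Amp}(w)=\infty$ for the square loss.*

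### 4.3 Quality of the Generator

**KL divergence is the sharp measure.** Part (a) below shows that (1) is tight for essentially every binary problem. Part (b) shows that the generator cost can be unavoidable for all learning algorithms.

**Proposition 1.**

*(a) Assume A2. Fix any attack and any $P$ whose minimum risk is attained and positive. There are distributions $Q$ with arbitrarily small $D>0$, and minimizers $\widehat f$, such that $\mathcal E_P(\widehat f)=D$.*

*(b) For $\theta\in[0,1]^N$, define $P_\theta$ by drawing $I$ uniformly from $\{1,\dots,N\}$, drawing $Y\sim\mathrm{Bernoulli}(\theta_I)$, and setting $X=4I+Y$. Let $U(x)=[x-1,x+1]$, and let $\mathcal F$ contain all predictors. For every $\Theta\subseteq[0,1]^N$ and every sample size,*

$$\inf_{\widetilde f}\sup_{\theta\in\Theta}\mathbb E\,\mathcal E_{P_\theta}(\widetilde f)=\inf_{\widetilde\theta}\sup_{\theta\in\Theta}\mathbb E\,\mathrm{KL}(P_\theta\|P_{\widetilde\theta}).$$

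*The infima are over all learning rules, with $\widetilde\theta$ taking values in $[0,1]^N$.*

In (b), the label is the parity of $X$. Clean classification needs no data, and the label cost is zero. With an ideal generator, the excess adversarial risk is also zero. Without one, robust learning is exactly the problem of learning the generator.

**Training the generator from the labeled sample.** Let $Q_1,Q_2,\dots$ be candidate joint distributions with prior weights $\pi_j>0$ summing to one. Given $n$ independent real examples, let $Q^{(i)}$ be the Bayesian predictive distribution after the first $i$ of them. Generate data from

$$\overline Q=\frac1{n+1}\sum_{i=0}^nQ^{(i)}.$$

**Corollary 1.** *The random variable $D=\mathrm{KL}(P\|\overline Q)$ bounds $\mathcal E_P(\widehat f)$ simultaneously for all attacks and all convex classes. It satisfies*

$$\mathbb E D\le\inf_j\Big\{\mathrm{KL}(P\|Q_j)+\frac{\log(1/\pi_j)}{n+1}\Big\}.$$

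With unlimited generated data, the real sample therefore pays only for the complexity of the data model. The complexity of the classifier and of the attack does not enter.

**Example 1.** Suppose there are two labels, and each class is a mixture of $k$ Gaussians in $\mathbb R^d$. Assume that the means have norm at most $b$ and the covariance eigenvalues lie in $[1/b,b]$, where $b,n\ge2$. A suitable finite set of candidates gives

$$\mathbb E D\le C\,\frac{kd^2\log(nkdb)}{n},$$

where $C$ is an absolute constant. No separation between the classes is assumed.

### 4.4 From Cross-Entropy to Robust Classification Error

For two labels, identify a classifier with the set $A$ on which it predicts 1. For $c\in(0,1)$, its weighted robust error is

$$\mathrm{Err}_c(A)=c\,P\big(Y=0,\ U(X)\cap A\ne\emptyset\big)+(1-c)\,P\big(Y=1,\ U(X)\not\subseteq A\big).$$

The usual robust error is $2\,\mathrm{Err}_{1/2}$. If $P$ is balanced, $2\,\mathrm{Err}_c$ is the usual robust error after the proportion of class 0 is changed to $c$. Put

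$$\mathrm{Err}_c^*=\inf_A\mathrm{Err}_c(A),\qquad \Delta_c(f)=\mathrm{Err}_c(\{f>c\})-\mathrm{Err}_c^*,$$

where the infimum is over all measurable sets.

**Theorem 4.** *Let there be two labels, and let $\mathcal F$ contain all predictors. For every attack and every predictor $f$,*

$$\int_0^1\frac{\Delta_c(f)}{c(1-c)}\,dc=\mathcal E_P(f). \tag{5}$$

*In particular, $\int_0^1\Delta_c(\widehat f)\,dc\le(L+G)/4$. For every $\delta>0$,*

$$\Delta_c(\widehat f)\le\frac{L+G}{4\delta}$$

*for all $c$ outside a set of Lebesgue measure at most $\delta$.*

The comparator is chosen separately at each threshold. Identity (5) also transfers (2), (3) and Example 1 to the threshold-averaged robust error.

Exceptional thresholds do occur. Take two oppositely labeled inputs whose attack sets overlap. Give them masses $(1\pm\tau)/2$ under $P$ and the opposite masses under $Q$. Then $\Delta_{1/2}(\widehat f)=\tau/2$, which has order $\sqrt D$. With three labels, this can happen for an open set of class weights.

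**Example 2.** Label the vertices of a regular hexagon of side 1 cyclically by $1,2,3,1,2,3$. Use a Euclidean attack of radius $0.6$. Only adjacent attack sets meet. Hence the sets of vertices that can be classified robustly are the independent sets of the six-cycle. The maximal ones are the two alternating triples and the three opposite pairs.

Give the vertices alternating masses $(1\pm\tau)/6$ under $P$, and the opposite masses under $Q$. Consider any class weights that sum to one and are all below $1/2$. Every classifier that is optimal for $Q$ is robustly correct exactly on the triple favored by $Q$. Its excess weighted error under $P$ is $\tau/3$, whereas $D\sim2\tau^2$.

## 5 Proofs

We use the convention $0\log0=0$. When proving an upper bound we may assume $D<\infty$, so that $P\ll Q$.

For $p\ge0$, $q>0$ and $z\ge0$, maximizing over $z$ gives

$$p\log z-qz\le p\log(p/q)-p. \tag{6}$$

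Let $Z\ge0$ be measurable with $0<\mathbb E_QZ<\infty$. Apply (6) to the densities of $P$ and $Q$, with $z=Z/\mathbb E_QZ$, and integrate. This gives the change-of-measure inequality

$$\mathbb E_P\log Z\le D+\log\mathbb E_QZ. \tag{7}$$

### 5.1 Proof of Theorem 1

**Lemma 1.** *Under A1, $\mathbb E_Q[a_f/a_{\widehat f}]\le1$ for every $f\in\mathcal F$.*

*Proof.* Since $R_Q(\widehat f)<\infty$, the ratio $Z=a_f/a_{\widehat f}$ is defined $Q$-almost surely. An infimum of linear functions is concave, so

$$a_{(1-t)\widehat f+tf}\ge(1-t)a_{\widehat f}+ta_f .$$

Optimality of $\widehat f$ now gives

$$\mathbb E_Q\big[t^{-1}\log(1+t(Z-1))\big]\le0\qquad(0<t\le1/2).$$

The integrand is at least $-2\log2$, and it increases to $Z-1$ as $t\downarrow0$. Monotone convergence proves the claim. ∎

*Part (a).* Let $f\in\mathcal F$ have $R_P(f)<\infty$. By (7) and Lemma 1,

$$R_P(\widehat f)-R_P(f)=\mathbb E_P\log(a_f/a_{\widehat f})\le D.$$

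Take the supremum over $f$.

*Part (b).* Fix $f\in\mathcal F$ with $R_P(f)<\infty$. Robust confidence is pointwise continuous along the segment from $\widetilde f$ to $f$. By Fatou's lemma, $R_Q$ is lower semicontinuous on this segment. It therefore has a minimizer $g$ there, with $R_Q(g)\le B$. Part (a), applied to the segment, gives $R_P(g)\le R_P(f)+D$.

Put $\xi=\log(a_g/a_{\widetilde f})$ and $\rho=\mathbb E_Q\xi$. Then $\xi\le B$ and $0\le\rho\le\mathcal E_Q(\widetilde f)$. Lemma 1 on the segment gives $\mathbb E_Qe^{-\xi}\le1$.

For every real $t$,

$$e^{-t}-1+t\ge\frac{t^2}{2+\max(t,0)}.$$

For $t\le0$ this follows from the exponential series. For $t\ge0$ it is equivalent to $\tanh(t/2)\le t/2$. Hence $\mathbb E_Q\xi^2\le(B+2)\rho$.

Set $s=1/(B+2)$. Since $e^t\le1+t+t^2$ for $t\le1$, we have $\mathbb E_Qe^{s\xi}\le1+2s\rho$. Inequality (7) with $Z=e^{s\xi}$ gives

$$R_P(\widetilde f)-R_P(g)=\mathbb E_P\xi\le(B+2)D+2\rho .$$

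Add the two risk bounds and take the supremum over $f$. ∎

### 5.2 Proof of Theorem 2

Expectations in this subsection are over $X\sim\mathcal P_0$. Write $p_1=\eta$, $p_0=1-\eta$, $q_1=\widehat\eta$ and $q_0=1-\widehat\eta$. Define

$$b_1=\frac{q_1}{\widehat u},\qquad b_0=\frac{q_0}{1-\widehat v},$$

with $b_y=0$ where $q_y=0$. Lemma 1 says that, for every $g\in\mathcal F$,

$$\mathbb E[b_1u_g+b_0(1-v_g)]\le1=\mathbb E[b_1\widehat u+b_0(1-\widehat v)]. \tag{8}$$

By A2, the constants 0 and 1 belong to $\mathcal F$. So $b_0$ and $b_1$ are integrable.

The key step strengthens (8) by using nonlinear combinations of predictors.

**Lemma 2.** *Let $\Psi:[0,1]^2\to\mathbb R$ be Lipschitz in its first argument and $1$-Lipschitz in its second, with $\Psi(s,s)=0$. For every $f\in\mathcal F$,*

$$\mathbb E\,b_1\big[u_f-\widehat u+\Psi(\widehat u,u_f)\big]\le\mathbb E\,b_0\big[v_f-\widehat v+\Psi(\widehat v,v_f)\big].$$

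*Proof.* Let $M$ be a Lipschitz constant in the first argument, and put

$$\Phi(s,t)=s+\frac{t-s+\Psi(s,t)}{M+2}.$$

This function is continuous and nondecreasing in both arguments. Since $\Phi(0,0)=0$ and $\Phi(1,1)=1$, it takes values in $[0,1]$. Thus $g=\Phi(\widehat f,f)\in\mathcal F$.

Monotonicity gives $u_g\ge\Phi(\widehat u,u_f)$ and $v_g\le\Phi(\widehat v,v_f)$. Substituting these bounds into (8) proves the lemma. ∎

**Lemma 3.** *If $p\ge0$, $q>0$, $r\ge-1$ and $|h|\le1/2$, then*

$$p\log(1+r)-q(r+h|r|)\le p\log(p/q)-p+q-h|p-q|+ph^2.$$

*Proof.* Let $|\sigma|\le1/2$. Apply (6) with $q(1+\sigma)$ in place of $q$, and use $-\log(1+\sigma)\le-\sigma+\sigma^2$. This gives

$$p\log(1+r)-q(1+\sigma)r\le p\log(p/q)-p+q-\sigma(p-q)+p\sigma^2 .$$

If $h\ge0$, take $\sigma=h\,\mathrm{sign}(p-q)$. If $h<0$, take $\sigma=h\,\mathrm{sign}(r)$. In both cases,

$$\sigma r\le h|r|,\qquad \sigma(p-q)\ge h|p-q|,\qquad \sigma^2\le h^2.$$

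The claim follows. ∎

*Part (a).* Fix $f\in\mathcal F$ with $R_P(f)<\infty$, and let $\gamma\in[0,1/2]$. Where $q_y>0$, put

$$r_y=\frac{a_f(\cdot,y)}{a_{\widehat f}(\cdot,y)}-1 .$$

Also put $h_1=-\gamma(2\widehat u-1)$ and $h_0=\gamma(2\widehat v-1)$. Lemma 2 with $\Psi(s,t)=-\gamma(2s-1)|t-s|$ becomes

$$\mathbb E\sum_yq_y\big(r_y+h_y|r_y|\big)\le0 .$$

Apply Lemma 3 for each $y$, sum and integrate. Points with $q_y=0$ contribute nothing, because $p_y=0$ almost surely there. We obtain

$$R_P(\widehat f)-R_P(f)=\mathbb E\sum_yp_y\log(1+r_y)\le L-\mathbb E\big[(h_0+h_1)|\eta-\widehat\eta|\big]+\gamma^2 .$$

Let $m=\mathbb E[|\eta-\widehat\eta|(\widehat v-\widehat u)]\in[0,1]$. The right side equals $L-2\gamma m+\gamma^2$. Choosing $\gamma=m/2$ proves (3).

*Part (b).* Choose $f_j\in\mathcal F$ with $R_P(\widehat f)-R_P(f_j)\to L$. Write $u_j,v_j$ for $u_{f_j},v_{f_j}$, and put

$$\mu_{j,1}=b_1u_j,\qquad \mu_{j,0}=b_0(1-v_j).$$

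By (8), $\mathbb E\sum_y\mu_{j,y}\le1$. The inequality $p\log(p/\mu)\ge(\sqrt p-\sqrt\mu)^2+p-\mu$ therefore gives

$$\mathbb E\sum_y\big(\sqrt{p_y}-\sqrt{\mu_{j,y}}\big)^2\le\mathbb E\sum_yp_y\log\frac{p_y}{\mu_{j,y}}=L-R_P(\widehat f)+R_P(f_j)\to0 .$$

By Cauchy–Schwarz, $\mu_{j,y}\to p_y$ in $L^1(\mathcal P_0)$. With $\delta=\eta-\widehat\eta$, this means

$$b_1(u_j-\widehat u)\to\delta,\qquad b_0(v_j-\widehat v)\to\delta\qquad\text{in }L^1(\mathcal P_0). \tag{9}$$

Pass to a subsequence along which both limits also hold almost surely.

On $H=\{\delta\ne0\}$, finiteness of $L$ forces $0<\widehat\eta<1$ almost surely, so $b_0,b_1>0$. Hence $u_j$ and $v_j$ converge on $H$ to limits $u\le v$ satisfying

$$b_1(u-\widehat u)=\delta=b_0(v-\widehat v). \tag{10}$$

Apply Lemma 2 to $f_j$ with $\Psi(s,t)=-|t^2-s^2|/2$. By (9), the two linear terms have the same limit. By (9) and dominated convergence,

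$$\mathbb E\,b_1|u_j^2-\widehat u^2|\to\mathbb E\big[1_H|\delta|(u+\widehat u)\big],\qquad \mathbb E\,b_0|v_j^2-\widehat v^2|\to\mathbb E\big[1_H|\delta|(v+\widehat v)\big].$$

Passing to the limit in Lemma 2 gives

$$\mathbb E\big[1_H|\delta|\,(v-u+\widehat v-\widehat u)\big]\le0 .$$

Thus $u=v$ and $\widehat u=\widehat v$ almost surely on $H$. Since $\delta\ne0$ there, (10) gives $b_0=b_1$. This reads $\widehat\eta/\widehat u=(1-\widehat\eta)/(1-\widehat u)$, so $\widehat u=\widehat v=\widehat\eta$ on $H$. ∎

### 5.3 Proof of Theorem 4

For all but countably many $c$,

$$\mathrm{Err}_c(\{f>c\})=c\,P(Y=0,\,v_f>c)+(1-c)\,P(Y=1,\,u_f<c).$$

Tonelli's theorem gives

$$R_P(f)=\int_0^1\frac{\mathrm{Err}_c(\{f>c\})}{c(1-c)}\,dc. \tag{11}$$

To prove (5), it remains to show that $\inf_fR_P(f)$ equals

$$J=\int_0^1\frac{\mathrm{Err}^*_c}{c(1-c)}\,dc .$$

This integral is finite because $\mathrm{Err}_c^*\le\min(c,1-c)$. By (11), $\inf_fR_P(f)\ge J$.

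For the converse, substitute $c=\varsigma(t)=1/(1+e^{-t})$, so that $dc/(c(1-c))=dt$. Fix $T,\zeta>0$ and an integer $M\ge1$. Put

$$h=2T/M,\qquad t_j=-T+jh,\qquad c_j=\varsigma(t_j).$$

For $1\le j\le M$, choose $A_j$ with $\mathrm{Err}_{c_j}(A_j)\le\mathrm{Err}_{c_j}^*+\zeta$. Let $N(x)$ count the sets $A_j$ that contain $x$, and put $A'_j=\{N\ge j\}$. We claim that

$$\sum_j\mathrm{Err}_{c_j}(A'_j)\le\sum_j\mathrm{Err}_{c_j}(A_j). \tag{12}$$

An example $(x,0)$ is a robust error for exactly the first $\max_{U(x)}N$ sets $A'_j$. It is a robust error for at least that many sets $A_j$, and the first indices carry the smallest weights $c_j$.

An example $(x,1)$ is a robust error for exactly the last $M-\min_{U(x)}N$ sets $A'_j$. It is a robust error for at least that many sets $A_j$, and the last indices carry the smallest weights $1-c_j$. This proves (12).

Now take $f(x)=\varsigma(t_{N(x)})$. For $t\in[t_{j-1},t_j)$, we have $\{f>\varsigma(t)\}=A'_j$. Both $\mathrm{Err}_{\varsigma(t)}(A)$ and $\mathrm{Err}^*_{\varsigma(t)}$ are $1$-Lipschitz in $t$. For $|t|>T$, the thresholded classifier is constant and has error at most $e^{-|t|}$. Equations (11) and (12) give

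$$R_P(f)\le J+4Th+2T\zeta+2e^{-T}.$$

Let $M\to\infty$ and $\zeta\to0$, and then let $T\to\infty$. This proves (5).

The remaining claims follow from Theorem 1, the bound $c(1-c)\le1/4$, and Markov's inequality. ∎

### 5.4 Proof of Theorem 3

*Upper bound.* For a finitely supported distribution, the attack sets generate a finite partition of $\mathbb R$. Replacing a predictor by one of its own values on each cell does not increase its risk. A cross-entropy minimizer therefore exists, by compactness and lower semicontinuity. By (5), its threshold sets are optimal for almost every $c$.

The calculation in (11) shows that the adversarial $\ell_w$-risk of $f$ is $\int\mathrm{Err}_c(\{f>c\})w(c)\,dc$. Its excess risk is therefore $\int\Delta_c(f)w(c)\,dc$. This applies under both $P$ and $Q$.

It follows that an $\ell_w$-minimizer under $Q$ is also a cross-entropy minimizer. By (5) and Theorem 1, its excess $\ell_w$-risk under $P$ is at most $(\sup\kappa)L$. Since $L_w\ge(\inf\kappa)L$, the upper bound follows.

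*Lower bound.* Fix $s\in(0,1)$ and levels $0<c_1<\dots<c_{M+1}<1$. We construct $P$ on the inputs $0,1,\dots,M+1$. Write $\alpha_i=P(i,1)$ and $\beta_i=P(i,0)$. Set $\alpha_0=\beta_{M+1}=0$, and choose the other masses so that

$$\frac{\alpha_i}{\alpha_i+\beta_i}=s\quad(1\le i\le M),\qquad \frac{\alpha_i}{\alpha_i+\beta_{i-1}}=c_i\quad(1\le i\le M+1).$$

These equations determine positive masses recursively, up to normalization. Put $p_i=\alpha_i+\beta_i$ and $m_i=\alpha_i+\beta_{i-1}$.

The adversarial risk is a sum over blocks:

$$\sum_{i=1}^{M+1}\big[\alpha_i\,\ell_w(u_f(i),1)+\beta_{i-1}\,\ell_w(v_f(i-1),0)\big].$$

We have $u_f(i)\le f(i-\frac12)\le v_f(i-1)$. By strict monotonicity and strict propriety of the loss, block $i$ attains its smallest possible value exactly when

$$u_f(i)=v_f(i-1)=c_i .$$

Because the levels increase, all blocks attain their minima together. Take $f=c_i$ on $(i-1,i]$, and extend it constantly at both ends.

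Define $Q$ by replacing $(\alpha_i,\beta_i)$ with $(\alpha_i+t\delta_i,\beta_i-t\delta_i)$, where

$$\delta_i=\sqrt{p_is(1-s)}\quad(1\le i\le M),\qquad \delta_0=\delta_{M+1}=0 .$$

The input distribution is unchanged. Since $B_w(s,z)\sim w(s)(z-s)^2/2$ as $z\to s$,

$$L_w=\tfrac12M\kappa(s)t^2+o(t^2).$$

For small $t$, the new block ratios $c_i(t)$ still increase strictly. Every minimizer under $Q$ then has excess risk $\sum_im_iB_w(c_i,c_i(t))$ under $P$.

For $2\le i\le M$, we have $\delta_i^2=m_ic_i(1-s)$ and $\delta_{i-1}^2=m_i(1-c_i)s$. Hence

$$c_i'(0)=\frac{(1-c_i)\delta_i+c_i\delta_{i-1}}{m_i}=\sqrt{\frac{c_i(1-c_i)}{m_i}}\Big(\sqrt{c_is}+\sqrt{(1-c_i)(1-s)}\Big).$$

Discard the two end blocks and let $t\to0$. This gives

$$\mathrm{Amp}(w)\ge\frac1M\sum_{i=2}^M\frac{\kappa(c_i)}{\kappa(s)}\Big(\sqrt{c_is}+\sqrt{(1-c_i)(1-s)}\Big)^2 .$$

Let all the $c_i$ tend to $c$, and then let $M\to\infty$. This proves (4).

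*Consequences.* Put $F(\varphi)=\log\kappa(\sin^2\varphi)$ for $0<\varphi<\pi/2$. If $\mathrm{Amp}(w)\le1$, then (4) gives

$$|F(\varphi)-F(\varphi')|\le-2\log\cos(\varphi-\varphi').$$

The right side is $O(|\varphi-\varphi'|^2)$ as $\varphi'\to\varphi$. So $F$ has derivative zero everywhere, and $\kappa$ is constant.

If $\mathrm{Amp}(w)<\infty$, take first $s=1/2$ and then $c=1/2$ in (4). For every $z\in(0,1)$, we obtain

$$\frac{\kappa(1/2)}{2\,\mathrm{Amp}(w)}\le\kappa(z)\le2\,\mathrm{Amp}(w)\,\kappa(1/2).$$

Both converses follow from the upper bound in (4). ∎

### 5.5 Proofs for Section 4.3

*Proposition 1(a).* Let $f^*$ minimize $R_P$. Define $\psi(x,1)=1-u_{f^*}(x)$ and $\psi(x,0)=-v_{f^*}(x)$. For $|\tau|\le1/2$, the predictor

$$g_\tau=f^*+\tau f^*(1-f^*)$$

is a continuous increasing function of $f^*$. It belongs to $\mathcal F$, and $a_{g_\tau}=(1+\tau\psi)a_{f^*}$.

Apply Lemma 1 under $P$, with both signs of $\tau$. This gives $\mathbb E_P\psi=0$, so $dQ=(1+\tau\psi)\,dP$ defines a probability distribution. For every $f\in\mathcal F$,

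$$\mathbb E_Q[a_f/a_{g_\tau}]=\mathbb E_P[a_f/a_{f^*}]\le1 .$$

By Jensen's inequality, $g_\tau$ minimizes $R_Q$. Moreover,

$$\mathcal E_P(g_\tau)=-\mathbb E_P\log(1+\tau\psi)=D.$$

Since $R_P(f^*)>0$, the function $\psi$ is not almost surely zero. Thus $D>0$ for $\tau\ne0$, and $D\to0$ as $\tau\to0$. ∎

*Proposition 1(b).* The attack sets of $4i$ and $4i+1$ both contain $4i+\frac12$. Attack sets belonging to different values of $i$ are disjoint.

Given $f$, put $\theta'_i=f(4i+\frac12)$. Replacing $f$ by the constant $\theta'_i$ on each interval $[4i-1,4i+2]$ does not increase its risk under any $P_\theta$. The resulting predictor has excess risk exactly $\mathrm{KL}(P_\theta\|P_{\theta'})$. Every $\theta'\in[0,1]^N$ arises in this way, so the two minimax values agree. ∎

*Corollary 1.* By convexity of KL divergence and the chain rule,

$$(n+1)\,\mathbb ED\le\sum_{i=0}^n\mathbb E\,\mathrm{KL}(P\|Q^{(i)})=\mathrm{KL}\Big(P^{\otimes(n+1)}\,\Big\|\,\sum_j\pi_jQ_j^{\otimes(n+1)}\Big).$$

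For every $j$, the right side is at most $(n+1)\mathrm{KL}(P\|Q_j)+\log(1/\pi_j)$. Theorem 1 applies to every realization of the sample. ∎

*Example 1.* The joint distribution has $2k$ labeled components. Round each component weight up to a multiple of $1/(2kn)$, and renormalize. Each new weight is at least the true weight divided by $1+1/n$.

Choose nets of the admissible means and covariances with mesh $(ndb)^{-C_0}$. For a sufficiently large absolute constant $C_0$, the Gaussian KL formula shows that each component is within divergence $1/n$ of a net point. By the log-sum inequality, some candidate has divergence at most $2/n$ from $P$. The logarithm of the number of candidates is $O(kd^2\log(nkdb))$. Apply Corollary 1 with a uniform prior. ∎

## 6 Conclusion

For cross-entropy training over a convex class, the robustness lost by using generated data is at most the labeler's clean excess risk plus the generator's KL divergence, under any attack. For two labels and unrestricted predictors, an attack that affects the labeler where it errs strictly reduces the label cost under an ideal generator. Cross-entropy is the only loss in the family considered that never increases this cost. In the same binary setting, the risk bound also controls threshold-averaged robust error.

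The bounds are informative only when the divergence is small, which need not be the case for current image generators. They concern sampled pseudolabels and do not address the cost of optimization. Proposition 1 shows that a better dependence on the divergence must use more about how the generator errs.
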